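# Greedy Causal Paths on Panel Data: A Short Proof and the Exact Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Explaining an anomaly in panel data by a history of covariates requires a search over exponentially many paths. Zhang et al. [2022] proposed a greedy search, and their hardness theorem compares the greedy path with the best one in terms of the horizon $T$ and the smallest transition probability $\varepsilon$. In this paper, we replace their recursive argument by one chain of inequalities, based on the method of conditional probabilities. It gives the ratio $\varepsilon^{T-1}$, which one example shows to be exact. The published inequality follows, in a stronger form, for every $(T,\varepsilon)$ at which it is true, including all $\varepsilon\le 2/5$. For $\varepsilon$ close to $1/2$ it is false as printed, and our theorem is its sharp correction.

## 1 Introduction

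Analysts of time-series data often observe an effect and then look for its causes, a task known as reverse causal inference (see, e.g., Gelman and Imbens [2013]). Zhang et al. [2022] formalize it as a search for a binary covariate path under which the outcome is most probable, and they build such a path greedily, one time step after another. How much can this shortcut lose? Their hardness theorem (Theorem 3.6 there), which we take as their main result, asserts that the ratio of the greedy value to the optimal value is at least

$$
b_T(\varepsilon):=\left(\frac{\varepsilon}{1-\varepsilon}\right)^{1+T^2/2},\tag{1}
$$

with equality in the worst case.

In this work, we answer the question with two observations. The conditional probability of the outcome never decreases along the greedy path. Moreover, after the first step it is already at least $\varepsilon^{T-1}$ times the optimum. The two paths therefore need to be compared only once, at time 1.

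**Contributions.** (1) We prove the hardness theorem with its exact constant $\varepsilon^{T-1}$, using only the law of total probability (Theorem 3.1). (2) We deduce the bound (1) wherever it holds and refute it elsewhere (Corollary 3.2). (3) As a supplement, we give a short analysis of the synthetic control estimator used to run the search (Section 4).

### 1.1 Related Work

**Greedy causal paths.** The only earlier argument for the hardness theorem that we know is in Appendix A.1 of Zhang et al. [2022]. It first treats two causal paths, locating their lowest common ancestor and bounding a sum over the leaves of a subtree. It then iterates over competing paths and multiplies the losses, which produces the quadratic exponent. It gives no extremal instance. Our proof needs no common ancestors, counting of leaves, or iteration over competitors.

**Conditional probabilities and rollout.** Moving to the child of larger conditional expectation cannot decrease that expectation. This is the classical method of conditional probabilities of Erdős and Selfridge [1973], Spencer [1987] and Raghavan [1988]. A similar improvement property underlies rollout algorithms [Bertsekas et al., 1997]. Our example uses the familiar device of hiding one good leaf in a poor subtree. Neither idea is ours; our contribution is to show that together they settle this problem exactly.

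**Synthetic control.** The error decomposition in Section 4 is due to Abadie et al. [2010]. Ben-Michael et al. [2021] bound the error for weights of either sign, and Spruk [2026] gives a related bound in terms of leverage. That section is a streamlined use of these known methods.

## 2 Preliminaries and Setup

### 2.1 Background and Notations

Fix $T\ge2$. Let $X_1,\dots,X_T$ be binary covariates and $Y_T$ a binary outcome. Write $\bar X_s=(X_1,\dots,X_s)$, and write $\omega_{1:s}$ for the first $s$ entries of a path $\omega$. A path of length $T$ is *complete*. Both values of $X_1$ are assumed to have positive probability, so that they can be compared, and

$$
\varepsilon:=\min_{2\le t\le T,\;a,\;x}\mathbb P(X_t=a\mid\bar X_{t-1}=x)>0 .\tag{2}
$$

Necessarily $\varepsilon\le1/2$. The *value* of a path $x\in\{0,1\}^s$ is

$$
f(x):=\mathbb P(Y_T=1\mid\bar X_s=x).
$$

### 2.2 Local and Global Causal Paths

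We use the notions of Zhang et al. [2022], shortening "globally (locally) maximal probable" to "global (local)".

**Definition 2.1.** *A path is* causal *if flipping its last entry strictly lowers its value; in particular, its value is positive. A* global *path $\omega^*$ is a complete causal path of largest value. A complete path $\widehat\omega$ is* local *if*

$$
f(\widehat\omega_{1:s})=\max_{a\in\{0,1\}}f(\widehat\omega_{1:s-1},a),\qquad s=1,\dots,T.\tag{3}
$$

The *greedy algorithm* (the deterministic case of their Algorithm 1) follows (3) and resolves ties in favor of 1.

**Remark.** Their Definition 3.5 spells out (3) only for $s\ge2$, while their algorithm applies it at $s=1$ too. We follow the algorithm. No positive guarantee is possible with an arbitrary first entry, because the values of all paths beginning with that entry could be scaled down at will.

## 3 The Hardness Theorem

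### 3.1 The Exact Worst Case for Local Paths

**Theorem 3.1 (Hardness, sharp form).** *Fix $T\ge2$ and $0<\varepsilon\le1/2$.*

*(i) Under (2), every local path $\widehat\omega$ and every complete path $\omega$ satisfy*

$$
f(\widehat\omega)\ge\varepsilon^{T-1}f(\omega).
$$

*In particular, $f(\widehat\omega)/f(\omega^*)\ge\varepsilon^{T-1}$ for every global path $\omega^*$.*

*(ii) For each $r\in[\varepsilon^{T-1},1]$ there is an instance satisfying (2) on which the greedy algorithm has $f(\widehat\omega)/f(\omega^*)=r$. If $r>\varepsilon^{T-1}$, the algorithm meets no ties and every prefix of its output is causal.*

*Proof.* (i) By the law of total probability, $f(x)$ is a weighted average of $f(x,0)$ and $f(x,1)$, so the larger of the two is at least $f(x)$. Hence $f$ never decreases along $\widehat\omega$, and

$$
f(\widehat\omega)\;\ge\;f(\widehat\omega_1)\;\ge\;f(\omega_1)\;\ge\;\mathbb P(\bar X_T=\omega\mid X_1=\omega_1)\,f(\omega)\;\ge\;\varepsilon^{T-1}f(\omega).
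$$

The second inequality is the first greedy choice. The third restricts the event $\{Y_T=1\}$ to $\{Y_T=1,\bar X_T=\omega\}$. The fourth applies (2) to the $T-1$ transitions of $\omega$.

(ii) Let the $X_t$ be independent with $\mathbb P(X_t=1)=\varepsilon$, and write $1^s$ for a run of $s$ ones. On complete paths set

$$
f(x)=\begin{cases}
1,&x=(0,1^{T-1}),\\
0,&\text{for all other }x\text{ with }x_1=0,\\
r,&x=1^T,\\
\varepsilon^{T-1},&\text{for all other }x\text{ with }x_1=1.
\end{cases}
$$

The path $(0,1^{T-1})$ is causal and has value 1, so it is global. For each $s=1,\dots,T$,

$$
f(1^{s-1},0)=\varepsilon^{T-1},\qquad f(1^s)=\varepsilon^{T-1}+\varepsilon^{T-s}\,(r-\varepsilon^{T-1}).
$$

The algorithm therefore returns $1^T$, whose value is $r$. All of its comparisons are strict when $r>\varepsilon^{T-1}$. $\square$

**Remark.** The choice $r=\varepsilon^{T-1}$ gives equality in (i). Letting $r$ decrease to $\varepsilon^{T-1}$ shows that the constant cannot be raised by changing the rule for ties, or by requiring $\widehat\omega$ to be causal. The instance is also free of confounding. It arises from the potential outcomes $Y_T(x)=\mathbb 1\{U\le f(x)\}$, with $U$ uniform on $[0,1]$ and independent of the covariates.

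### 3.2 Recovering the Published Bound

Once the worst case is known, deciding when (1) is valid only requires comparing two numbers. The arithmetic is in Appendix A.1.

**Corollary 3.2.** *Let $\theta=(2T-2)/(T^2+2)$. The equation $\varepsilon+\varepsilon^{1-\theta}=1$ has a unique positive root $\varepsilon_T$, and $2/5<\varepsilon_T<1/2$. The inequality*

$$
f(\widehat\omega)/f(\omega^*)\ge b_T(\varepsilon)
$$

*holds on all instances satisfying (2) if and only if $\varepsilon\le\varepsilon_T$. The worst-case ratio equals $b_T(\varepsilon)$ if and only if $\varepsilon=\varepsilon_T$.*

**Example 3.3.** Take two independent fair covariates, and give the paths $00,01,10,11$ the values $0,1,\frac12,\frac34$. Then $f(0)=\frac12<\frac58=f(1)$. The greedy algorithm returns the causal path $11$, and the ratio is $\frac34$, although $b_2(\frac12)=1$.

**Remark.** The discrepancy can be traced to a factor 2 that is present in Equation (21) of Zhang et al. [2022] and absent from their Equation (22). With that factor restored, their final bound follows from Theorem 3.1 for every $\varepsilon\le1/2$, because

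$$
\left(\frac{\varepsilon}{2(1-\varepsilon)}\right)^{1+T^2/2}\le\varepsilon^{1+T^2/2}\le\varepsilon^{T-1}.
$$

## 4 Estimation via Synthetic Control

This section is independent of Section 3. To run the search on data, Zhang et al. [2022] use synthetic control, and their Theorem 4.1 asserts consistency and asymptotic normality under perfect pre-treatment fit. Both conclusions need further conditions, which we supply.

We use the factor model in the form analyzed in their Appendix A.2. There are $N$ units $j$, pre-treatment periods $s=1,\dots,n$, and a target period $s=*$, with

$$
Y_{j,s}=\delta_s+u_s^\top x_j+\lambda_s^\top z_j+g_j\mathbb 1\{s=*\}+e_{j,s}.
$$

Here $g_j$ collects the treatment terms. Only the noises $e_{j,s}$ are random. They are independent and centered, with variance at most $\sigma^2$. Assume that $G:=\sum_{s\le n}\lambda_s\lambda_s^\top\succeq n\xi I$ for some $\xi>0$, and put

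$$
a_s:=\lambda_s^\top G^{-1}\lambda_*,\qquad \kappa:=\sigma\|\lambda_*\|_2\sqrt{N/(n\xi)}.
$$

Let $v\ne0$ be square-integrable weights, computed from pre-treatment data, such that

$$
\sum_jv_j=0,\qquad\sum_jv_jx_j=0,\qquad\sum_jv_j\sum_{s\le n}a_sY_{j,s}=0.\tag{4}
$$

Perfect fit implies (4), both for a single unit's weights and for averages of such weights. The estimator is $\widehat\tau=\sum_jv_jY_{j,*}$ and its target is $\tau=\sum_jv_jg_j$. If unit 1 alone is treated and $v_1=1$, then $\tau=g_1$.

**Proposition 4.1.** *With $V:=(\mathbb E\|v\|_2^2)^{1/2}$,*

$$
|\mathbb E(\widehat\tau-\tau)|\le\kappa V,\qquad\mathbb E|\widehat\tau-\tau|\le(\sigma+\kappa)V.
$$

*Suppose further that, along a sequence of such models, the $e_{j,*}$ share a fixed law of variance $\sigma^2>0$, that $\kappa\to0$, and that $\|v\|_\infty/\|v\|_2\to0$ in probability. Then $(\widehat\tau-\tau)/(\sigma\|v\|_2)$ converges in law to $\mathcal N(0,1)$.*

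The proof is in Appendix A.2. For one treated unit and convex donor weights, $V\le\sqrt2$. The bias then has order at most $\sqrt{N/n}$, as in their Equation (41) with $p=2$. We do not claim their higher-moment bounds or their Equation (27).

**Remark.** Perfect fit alone is not enough. Take two units with $x_j=z_j=0$, $\lambda_s\equiv1$, no pre-treatment noise, and independent random signs $e_{j,*}$. The weights $(1,-1)$ fit perfectly. For every $n$ the error is $e_{1,*}-e_{2,*}$, which neither vanishes nor is normal.

## 5 Concluding Remarks

We have shown that the worst-case ratio of the greedy search for causal paths is exactly $\varepsilon^{T-1}$. The proof consists of one averaging observation and one example. The example shows that randomizing the covariates does not by itself make the search optimal: with independent fair covariates, the ratio can be as small as $2^{1-T}$. Theorem 3.1, like the original, concerns exact conditional probabilities. A sharp guarantee for the search with estimated probabilities is a natural next step.

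## A Deferred Proofs

### A.1 Proof of Corollary 3.2

*Proof.* By Theorem 3.1, the bound holds on all instances exactly when $b_T(\varepsilon)\le\varepsilon^{T-1}$, and it is the worst-case ratio exactly when these numbers are equal. Taking roots of order $1+T^2/2$ gives

$$
b_T(\varepsilon)\le\varepsilon^{T-1}\iff\frac{\varepsilon}{1-\varepsilon}\le\varepsilon^\theta\iff\varepsilon+\varepsilon^{1-\theta}\le1,
$$

and the same equivalences hold with equalities. We have $0<\theta\le4/11$, since the upper bound amounts to $(2T-5)(T-3)\ge0$, which holds for all integers $T$. Thus $\varepsilon+\varepsilon^{1-\theta}$ is continuous and strictly increasing. It exceeds 1 at $\varepsilon=1/2$. It is below 1 at $\varepsilon=2/5$, because $(2/5)^{7/11}<3/5$, that is, $2^7\cdot5^4<3^{11}$. $\square$

### A.2 Proof of Proposition 4.1

*Proof.* By definition, $\sum_sa_s\lambda_s=\lambda_*$ and $\|a\|_2^2=\lambda_*^\top G^{-1}\lambda_*\le\|\lambda_*\|_2^2/(n\xi)$. So $z_j$ cancels from $Y_{j,*}-\sum_sa_sY_{j,s}$, and the variables $\eta_j:=\sum_sa_se_{j,s}$ satisfy $\mathbb E\|\eta\|_2^2\le\kappa^2$. Summing these differences against $v$ and using (4), we get

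$$
\widehat\tau-\tau=\sum_jv_je_{j,*}-v^\top\eta .
$$

Given the pre-treatment data, the first term is centered and has variance at most $\sigma^2\|v\|_2^2$. The second is at most $\|v\|_2\|\eta\|_2$ in absolute value. Both bounds now follow from the Cauchy–Schwarz inequality.

For the limit, divide by $\|v\|_2$. The second term tends to 0 in $L^2$, since $\kappa\to0$. For a deterministic unit vector $c$ and $t>0$, the Lindeberg sum of $\sum_jc_je_{j,*}$ satisfies

$$
\sum_jc_j^2\,\mathbb E\big[e_{j,*}^2\mathbb 1\{|c_je_{j,*}|>t\}\big]\le\mathbb E\big[e_{1,*}^2\mathbb 1\{|e_{1,*}|>t/\|c\|_\infty\}\big].
$$

The right side tends to 0 along any sequence with $\|c\|_\infty\to0$, so $\sum_jc_je_{j,*}$ converges in law to $\mathcal N(0,\sigma^2)$ by Lindeberg's central limit theorem. Finally, $v$ is independent of the $e_{j,*}$. Conditioning on $c=v/\|v\|_2$ and applying bounded convergence to the conditional distribution functions gives the claim. $\square$
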